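Claude

*Autonomous unpublished manuscript*

**Title:** Optimal Spatial Clustering of Autoregressive Time-Series under an Unspecified Spatial Covariance

**Abstract:** In dynamic imaging, neighboring pixels tend to share both their class and their noise. Shared classes make spatial smoothing useful, while shared noise can defeat it. It is proved that, for autoregressions, the dependence of the noise can be removed without being modeled. An explicit transformation turns $k$ series of length $m$, with individual coefficients and any unknown positive definite innovation covariance, into independent normal estimates of the $k$ coefficient vectors. Each estimate is asymptotically as precise as that from an independent series. The total variation error vanishes uniformly in the covariance when $k=o(m)$, and no transformation achieves this when $k/m\to\infty$. A two-stage clustering procedure is built on the transformation. For any stationary ergodic label field, its worst-case risk over all spatial covariances is asymptotically at most the Bayes risk of the limiting image with independent noise and known parameters. This is the exact minimax risk at all but countably many signal strengths. A variant is shown to match the Bayes rule of the full joint spatio-temporal model.

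**Short Title:** Clustering of Autoregressions under Unspecified Dependence

# 1 Introduction

Calcium imaging and functional magnetic resonance imaging record a time-series at every pixel. A basic task is to divide the pixels into classes with common dynamics. Two kinds of spatial dependence bear on this task. Neighboring pixels tend to belong to the same class, so they can correct each other's errors. They also tend to receive the same random shocks, so they make the same errors.

In Xiong and Yeung (2004), mixtures of time-series models were fitted to independent series. In Nguyen et al. (2016), independence was dropped. Since a joint spatio-temporal model was considered infeasible, the joint distribution was left unspecified. A mixture of autoregressions (MoAR) was fitted by marginal likelihood, and its allocations were smoothed by a Markov random field. The estimators were shown to be consistent under ergodicity or mixing, and the clustering was assessed by simulation.

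Related theory restricts the dependence of the noise. In Lai and Lim (2015), block likelihoods are shown to be efficient in specified hidden Markov fields with decaying correlations. In Weissman et al. (2005) and Kaddouri and Ndaoud (2026), dependent labels are recovered optimally from independent noise. In Bonhomme and Manresa (2015) and Ando and Bai (2017), latent groups of series are recovered under weak dependence or a factor structure.

The approach of Nguyen et al. (2016) raises two questions. How much accuracy must be lost by leaving the spatial dependence unspecified? How much must be lost by using two local stages in place of the joint model? We show that, for long series whose classes differ in their autoregressive coefficients, both losses can be made to vanish. The first is measured against the Bayes rule for independent noise, with no restriction on the range or strength of the correlations (Theorem 3). The second is measured against the Bayes rule of the true joint model (Theorem 4).

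The reason can be seen with two pixels of one class whose innovations are almost identical. Their separate estimates almost coincide, so averaging gains nothing. However, the small difference between the series is an autoregression with the same coefficients, and the information about such coefficients does not depend on scale. The second pixel is therefore worth a full independent series. Theorem 1 extends this to $o(m)$ series whose coefficients are unknown and may all differ.

Several ingredients have precedents. For a common coefficient, the regression of each series on its predecessors appears in McCullagh (2008, Sec. 5). For a few series with known covariance $\Sigma$, our result is suggested by the estimator of Zellner (1962) and the inequality $\Sigma\circ\Sigma^{-1}\succeq I$ of Fiedler (1961). Asymptotically independent statistics for correlated unit-root series were constructed by Chang (2002), through a different mechanism. The bias caused by many controls in a dynamic regression is studied in Mikusheva and Sølvsten (2023). We remove it by centering a profile score, following McCullagh and Tibshirani (1990) and Dhaene and Jochmans (2016). Adding noise to make estimates independent is used, for a covariance known up to scale, in Li and Fithian (2021). We know of no earlier reduction to independence for individual coefficients that is uniform in an unknown covariance.

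In Section 2, we construct the transformation and bound its error. In Section 3, we give the clustering procedure and establish its optimality. Section 4 contains an example and a discussion of the assumptions, and Section 5 concludes. The longer proofs are in the Appendices.

# 2 Decoupling of Autoregressions

Suppose that $k$ series satisfy

$$Y_{st}=\alpha_s+\sum_{a=1}^p\beta_{sa}Y_{s,t-a}+\varepsilon_{st},\qquad t=1,\dots,m, \tag{1}$$

where the initial values $Y_{s,1-p},\dots,Y_{s0}$ are observed and non-stochastic. The vectors $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{kt})^T$ are independent $\mathcal N(0,\Sigma)$. The intercepts, the initial values and the positive definite matrix $\Sigma$ are arbitrary.

Each $\beta_s$ lies in a known compact subset $\Theta$ of the stationarity region $\{u\in\mathbb R^p:1-\sum_au_az^a\ne0\text{ for }|z|\le1\}$. Let $\Gamma(u)$ be the covariance matrix of $p$ consecutive values of the stationary autoregression with coefficients $u$ and unit innovation variance. An efficient estimator from a single series is approximately $\mathcal N(\beta_s,\Gamma(\beta_s)^{-1}/m)$.

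We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $d_{TV}$ for total variation distance, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letter $C$ denotes constants that may change from line to line.

## 2.1 The Transformation

Let $y_s=(Y_{s1},\dots,Y_{sm})^T$, and let $x_s$ be the $m\times p$ matrix of its lags. Let $L$ be the $m\times m$ matrix with ones on the first subdiagonal and zeros elsewhere, and put

$$M_a(u)=L^a\Big(I-\sum_{j=1}^pu_jL^j\Big)^{-1}.$$

Fix a smooth function $\chi$ that equals one near $\Theta$ and has compact support in the stationarity region.

Consider one series $(y,x)$ and a subspace $\mathcal U\subset\mathbb R^m$ of dimension $r\ge1$. Let $P$ be the orthogonal projection onto $\mathcal U^\perp$, let $q=m-r$, and set

$$w(u)=P(y-xu),\qquad G=x^TPx,\qquad c_a(u)=\chi(u)\operatorname{tr}\{PM_a(u)\}/q.$$

Least squares can have a bias of order $r/m$, which is not negligible once $r$ reaches $\sqrt m$. We therefore define $\hat\beta$ as the root of

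$$\Psi(u)=x^Tw(u)-|w(u)|^2c(u) \tag{2}$$

in the ellipsoid $\mathcal E=\{u:|w(u)|^2\le2\min_v|w(v)|^2\}$. To estimate its covariance, define the $p\times p$ matrices

$$D_1(u)_{aa'}=\operatorname{tr}(PM_aM_{a'})-2qc_ac_{a'},\qquad D_2(u)_{aa'}=\operatorname{tr}(PM_aPM_{a'})-2qc_ac_{a'},$$

where the right sides are evaluated at $u$, and put

$$K(G,u)=m\{G+D_1(u)\}^{-1}\{G+D_2(u)\}\{G+D_1(u)\}^{-1}.$$

For $\eta\in(0,1]$ and an independent $\zeta\sim\mathcal N(0,I_p)$, let

$$X=\hat\beta+m^{-1/2}\hat\Delta^{1/2}\zeta,\qquad \hat\Delta=(1+\eta)\Gamma(\hat\beta)^{-1}-K\Big(\frac{qG}{|w(\hat\beta)|^2},\hat\beta\Big). \tag{3}$$

We set $X=0$ if there is no unique root, if $\chi(\hat\beta)\ne1$, or if (3) is undefined.

**Definition 1.** The *decoupling transformation* maps $k$ series to $X_1,\dots,X_k$. Here $X_s$ is given by (3) for the series $(y_s,x_s)$, with a fresh $\zeta_s$. The subspace $\mathcal U_s$ is spanned by the constant vector, the vectors $y_j$ and the columns of $x_j$, for $j<s$.

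## 2.2 Statistical Inference

The main estimate concerns one series that is driven by an unknown input of arbitrary size. Its proof appears in Appendix I.

**Proposition 1.** *Suppose that $y=x\beta+v+\tau e$, where $\beta\in\Theta$, $\tau>0$ and $e\sim\mathcal N(0,I_m)$. Suppose that $\mathcal U$, the vector $v\in\mathcal U$ and the initial values are non-stochastic. There is a constant $C_0$, depending only on $p$, $\Theta$ and $\chi$, such that if $r\le\eta m/C_0$, then*

$$d_H^2\Big(\mathcal L(X),\ \mathcal N\big(\beta,\tfrac{1+\eta}{m}\Gamma(\beta)^{-1}\big)\Big)\le\frac{C_0}{\eta^2m}.$$

**Theorem 1.** *There is a constant $C$, depending only on $p$, $\Theta$ and $\chi$, such that under (1),*

$$d_{TV}\Big(\mathcal L(X_1,\dots,X_k),\ \bigotimes_{s=1}^k\mathcal N\big(\beta_s,\tfrac{1+\eta}{m}\Gamma(\beta_s)^{-1}\big)\Big)\le\frac C\eta\sqrt{\frac km}. \tag{4}$$

*This holds for all $k$, $m$ and $\eta\in(0,1]$, all $\beta_s\in\Theta$, all intercepts and initial values, and every positive definite $\Sigma$.*

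*Proof.* We may assume that $(p+1)k\le\eta m/C_0$, since (4) is otherwise trivial for large $C$. Condition on the series $j<s$ and on their variables $\zeta_j$. By normal regression, the innovation sequence of series $s$ is a linear combination of the earlier innovation sequences, plus $\tau e$. Here $\tau>0$, and $e\sim\mathcal N(0,I_m)$ is independent of the conditioning variables.

The $j$th innovation sequence equals $y_j-\alpha_j\mathbf 1-x_j\beta_j$, which belongs to $\mathcal U_s$ whatever the value of $\beta_j$. Also, $\dim\mathcal U_s\le(p+1)k$. Hence Proposition 1 applies conditionally. By convexity of $d_H^2$, its bound $\epsilon=C_0/(\eta^2m)$ also holds for the law of $X_s$ given $X_1,\dots,X_{s-1}$.

Integrating one coordinate at a time, the Hellinger affinity of the two laws in (4) is at least $(1-\epsilon/2)^k$. Thus $d_{TV}^2\le d_H^2\le k\epsilon$. $\square$

**Corollary 1.** *If $k=o(m)$ and $\eta=(k/m)^{1/4}$, then both $\eta$ and the error in (4) tend to zero. If $k=o(\sqrt m)$ and $\eta=m^{-1/4}$, then the error tends to zero even when the factor $1+\eta$ is deleted from the target law.*

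*Proof.* The first claim is immediate. Deleting the factor changes the target by at most $C\eta\sqrt k$ in total variation. $\square$

Consequently, any method for independent normal observations may be applied to $X_1,\dots,X_k$, and its error probabilities change by at most the right side of (4). Examples include mixture fitting, tests of homogeneity and multiple testing. The next result shows that $k$ cannot exceed the order $m$.

**Proposition 2.** *Suppose that $0$ is interior to $\Theta$ and that $m$ and $k/m$ tend to infinity. For any randomized transformations of the data and any $\eta\in[0,1]$, the supremum of the left side of (4) over the parameters has lower limit at least $1/2$.*

*Proof.* Take zero intercepts and initial values, and a common coefficient vector $\beta$. Let the columns of the $m\times m$ matrix $W$, and the vectors $W_1',\dots,W_k'$, be independent autoregressions with coefficients $\beta$ and unit innovation variance. Let $a_s\sim\mathcal N(0,I_m)$ be independent, and put $y_s=Wa_s+\epsilon W_s'$. Given the $a_s$, this is model (1) with $\Sigma=(a_s^Ta_{s'})+\epsilon^2I$.

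Since $W$ is invertible almost surely, the law of $(y_s)$ tends in total variation to that of $(Wa_s)$ as $\epsilon\to0$. The latter is a randomization of $W$. Thus the worst-case error of any transformation can also be achieved from $W$ alone.

Compare $\beta=0$ with $\beta=(h/m,0,\dots,0)$. The two laws of $W$ have Kullback–Leibler divergence at most $h^2/2$, and hence total variation distance at most $h/2$. The distance between the two targets tends to one, since the mean of the $X_s$ has variance $O(1/(km))=o(m^{-2})$ under either. One of the two errors is therefore at least $1/2-h/4-o(1)$. Let $h\to0$. $\square$

## 2.3 Non-Normal Innovations

For fixed $k$, the same transformation works without normality. The proof appears in Appendix II.

**Theorem 2.** *Fix $k$, $\eta$ and $\kappa$. Suppose that the series are the stationary solution of (1), where the $\varepsilon_t$ are independent and identically distributed with mean zero and positive definite covariance $\Sigma$, and*

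$$\mathbb E(a^T\varepsilon_t)^4\le\kappa(a^T\Sigma a)^2\quad\text{for all }a. \tag{5}$$

*Then the left side of (4) tends to zero as $m\to\infty$, uniformly over all such models.*

# 3 Spatial Clustering

Let $\Lambda\subset\mathbb Z^2$ be a square of $n$ pixels. Let $Z=(Z_s)_{s\in\mathbb Z^2}$ be a stationary ergodic field with law $\mu$ and values in $\{1,\dots,g\}$, each having positive probability. No Markov or mixing property is assumed.

Given $Z$, the $n$ series follow (1) with $\beta_s=\theta_{Z_s}$. Let $\omega$ collect the intercepts, the initial values and the $n\times n$ matrix $\Sigma$. We allow $\omega$ to be any measurable function of $Z$, so the correlations may follow the shapes of the classes. In particular, class-specific intercepts and variances, as in the MoAR model, are allowed.

We let $n,m\to\infty$ at arbitrary relative rates, with

$$\theta_i=\theta_0+h_i/\sqrt m,\qquad i=1,\dots,g. \tag{6}$$

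Here $\theta_0$ is interior to $\Theta$ and the $h_i$ are fixed and distinct. At this scale a single series is informative but not decisive, so spatial smoothing affects the risk to first order.

A *segmentation* assigns a coefficient vector to each pixel. It errs at $s$ unless $\theta_{Z_s}$ is the unique nearest of $\theta_1,\dots,\theta_g$ to that vector. Its *risk* is the expected fraction of errors.

For data $D$, let $\operatorname{err}(Z_s|D)=1-\mathbb E\max_i\mathbb P(Z_s=i|D)$. Our benchmark is the image with independent noise,

$$T_s=h_{Z_s}+\lambda^{-1/2}N_s,\qquad R(\lambda)=\operatorname{err}\big(Z_0\,\big|\,(T_s)_{s\in\mathbb Z^2}\big), \tag{7}$$

where the $N_s$ are independent $\mathcal N(0,\Gamma(\theta_0)^{-1})$. The function $R$ is non-increasing.

Fix an integer $b$ and partition $\Lambda$ into $b\times b$ *tiles*. The incomplete tiles at the edge contain $o(n)$ pixels. For a complete tile $B$, put $R_b(\lambda)=b^{-2}\sum_{s\in B}\operatorname{err}(Z_s|T_B)$. By stationarity and martingale convergence,

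$$\lim_{b\to\infty}R_b(\lambda)=R(\lambda). \tag{8}$$

## 3.1 The Two-Stage Procedure

Put $\eta=m^{-1/8}$ and $J=\lfloor\min(n,m)^{1/4}\rfloor$. The procedure does not use $g$, $\mu$, $\omega$ or the $\theta_i$.

*Stage 1.* Draw $J$ squares of side $b$ in $\Lambda$, independently and uniformly over all positions. Apply the decoupling transformation to their union. This gives $J$ vectors in $\mathbb R^{pb^2}$. Let $\hat V=(1+\eta)\Gamma(\bar X)^{-1}$, where $\bar X$ is the average output over the sampled pixels. Consider the mixtures

$$\sum_{z\in\{1,\dots,\hat g\}^B}\hat\mu(z)\bigotimes_{s\in B}\mathcal N(\hat\theta_{z_s},\hat V/m) \tag{9}$$

whose distribution function is uniformly within $J^{-1/4}$ of the empirical distribution function. Choose one with the smallest $\hat g$.

*Stage 2.* Apply the transformation afresh within each complete tile. Let $\hat\pi_s(i)$ be the posterior probability of $z_s=i$ under (9), given the outputs of the tile. Assign $\hat\theta_{\hat z_s}$ to pixel $s$, where

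$$\hat z_s=\arg\max_i\{\hat\pi_s(i)+U_{si}/b\} \tag{10}$$

and the $U_{si}$ are independent and uniform on $[0,1]$. These variables only serve to break near ties. Allocations are arbitrary on incomplete tiles, or if Stage 1 is undefined.

## 3.2 Consistency and Model Selection

**Proposition 3.** *For fixed $b$, uniformly in $\omega$, we have $\mathbb P(\hat g=g)\to1$. After relabeling, $\sqrt m(\hat\theta_i-\theta_i)\to0$, $\hat\mu\to\mu_B$ and $\hat V\to\Gamma(\theta_0)^{-1}$ in probability, where $\mu_B$ is the law of $Z_B$.*

*Proof.* The squares are disjoint with probability tending to one, and the bound (4) for their union is $O(m^{-1/4})$. Given $Z$, we may thus treat the $J$ vectors as an independent sample from

$$\sum_z\mu_n(z)\bigotimes_{s\in B}\mathcal N\big(\theta_{z_s},\tfrac{1+\eta}m\Gamma(\theta_{z_s})^{-1}\big),$$

where $\mu_n$ is the empirical law of the $b\times b$ patterns in $Z_\Lambda$. By the ergodic theorem, $\mu_n\to\mu_B$. Also, $\bar X=\theta_0+O_P(m^{-1/2})$.

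The empirical distribution function has uniform error $O_P(J^{-1/2})$ (Kiefer, 1961). Replacing the covariances by $\hat V/m$ adds $O_P(m^{-1/2})$. With probability tending to one, the fit $(g,\theta,\mu_n)$ is therefore admissible, and $\hat g\le g$.

Rescale by $u\mapsto\sqrt m(u-\theta_0)$. The selected mixture then converges weakly, in probability, to the law of $T_B$ with $\lambda=1$. Dividing characteristic functions by the normal factor shows that its mixing measure converges to the law of $(h_{Z_s})_{s\in B}$. The one-pixel marginal of the mixing measure has at most $g$ atoms, and its limit has exactly $g$. Hence $\hat g=g$ and the atoms converge. Since the $h_i$ are distinct, the weights converge also. $\square$

## 3.3 Localization of the Bayes Rule

We next show that the exact Bayes rule gains little from distant pixels. Fix $\kappa\ge1$ and a function $\phi$ with $\phi(\rho)\to0$ as $\rho\to\infty$. Let $\mathcal S_n$ be the set of matrices $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$ such that

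$$n^{-1}\sum_{\|s-s'\|_\infty>\rho}\Sigma_{ss'}^2\le\phi(\rho)\quad\text{for all }\rho.$$

This set contains the identity. Every stationary covariance whose spectral density is bounded above and away from zero belongs to such a set.

**Definition 2.** The *joint model* with covariance $\Sigma$ is the model above with zero intercepts and initial values, and with $\Sigma$ not depending on $Z$. For series of length $\lfloor\lambda m\rfloor$ with coefficients (6), its Bayes risk and tile Bayes risk are

$$\mathcal R(\Sigma,\lambda)=\frac1n\sum_{s}\operatorname{err}(Z_s|Y_\Lambda),\qquad \mathcal R_b(\Sigma,\lambda)=\frac1n\sum_B\sum_{s\in B}\operatorname{err}(Z_s|Y_B).$$

Both are computed with $\mu$, $\Sigma$ and the $\theta_i$ known.

**Proposition 4.** *For any $0<\lambda<\lambda'$,*

$$\limsup_{b\to\infty}\ \limsup_{n,m\to\infty}\ \sup_{\Sigma\in\mathcal S_n}\{\mathcal R_b(\Sigma,\lambda')-\mathcal R(\Sigma,\lambda)\}\le0.$$

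The proof appears in Appendix III. The use of a little side information to compare local and global rules is borrowed from El Alaoui and Montanari (2021). Here Theorem 1 manufactures the side information from the additional time points.

## 3.4 Minimax Risk

**Theorem 3.** *(a) The two-stage procedure satisfies*

$$\limsup_{b\to\infty}\ \limsup_{n,m\to\infty}\ \sup_\omega\ \mathrm{Risk}\le R(1).$$

*(b) Every sequence of segmentations, even one that uses $\mu$ and the $\theta_i$, satisfies*

$$\liminf_{n,m\to\infty}\ \sup_\omega\ \mathrm{Risk}\ge\lim_{\lambda\downarrow1}R(\lambda).$$

*(c) Part (a) also holds uniformly over models that, given $Z$, are as in Theorem 2, provided that $\eta\to0$ and $J\to\infty$ slowly enough.*

*Proof.* (a) Fix $b$ and a complete tile $B$. By Theorem 1, $(Z_B,\sqrt m(X_B-\theta_0))$ converges in total variation to $(Z_B,T_B)$ with $\lambda=1$, uniformly in $B$ and $\omega$. Let $\pi_s(i)$ be the exact posterior function of this limit model, evaluated at $\sqrt m(X_B-\theta_0)$.

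Proposition 3 and continuity give $\hat\pi_s(i)-\pi_s(i)\to0$ in probability. This does not require the two stages to be independent. Since the $U_{si}$ are independent of the data, rule (10) agrees with its counterpart based on $\pi_s$, with probability tending to one. That counterpart has error probability at most $\operatorname{err}(Z_s|T_B)+1/b+o(1)$. Average over the pixels and use (8).

(b) In the joint model with $\Sigma=I$, every segmentation has risk at least $\mathcal R(I,1)$. For a series of length $\lfloor\lambda m\rfloor$ in class $j$, the log-likelihood ratio of class $i$ to class $j$ is

$$(h_i-h_j)^T\frac{x^T\varepsilon}{\sqrt m}-\frac12(h_i-h_j)^T\frac{x^Tx}m(h_i-h_j).$$

Here $x^Tx/m\to\lambda\Gamma(\theta_0)$ in probability, and $x^T\varepsilon/\sqrt m$ converges in law to $\mathcal N(0,\lambda\Gamma(\theta_0))$. The limits are the log-likelihood ratios of (7). Hence the tile posteriors converge in law, and $\mathcal R_b(I,\lambda)\to R_b(\lambda)$. Proposition 4 and (8) give $\liminf\mathcal R(I,1)\ge R(\lambda)$ for every $\lambda>1$.

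(c) By Theorem 2 and a diagonal argument, there are sequences $\eta\to0$ and $J\to\infty$, with $J\le\min(n,m)^{1/4}$, along which the error in (4) vanishes uniformly for $k\le Jb^2$. This is the only property of the series used in Proposition 3 and in part (a). $\square$

Multiplying all the $h_i$ by $\sqrt\lambda$ changes $R(1)$ into $R(\lambda)$, and a monotone function has at most countably many jumps. This gives the following result.

**Corollary 2.** *For all but countably many common scalings of $h_1,\dots,h_g$, the minimax risk over all spatial covariances converges to $R(1)$. In particular, independent noise is asymptotically least favorable.*

## 3.5 Comparison with the Joint Model

For a particular $\Sigma$, the Bayes risk may be smaller than $R(1)$. A change to Stage 2 recovers this gain. For a labeling $z$ of a tile, let $\hat\Sigma(z)$ be $m^{-1}$ times the Gram matrix of the residuals $y_s-x_s\hat\theta_{z_s}$, $s\in B$. In rule (10), use

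$$\hat\pi_s(i)\ \propto\sum_{z:\,z_s=i}\hat\mu(z)\det\hat\Sigma(z)^{-m/2}. \tag{11}$$

**Theorem 4.** *In the joint model, for every $\lambda\in(0,1)$, the procedure with (11) satisfies*

$$\limsup_{b\to\infty}\ \limsup_{n,m\to\infty}\ \sup_{\Sigma\in\mathcal S_n}\{\mathrm{Risk}-\mathcal R(\Sigma,\lambda)\}\le0.$$

*Proof.* Fix $b$. All the estimates below are uniform in the tile and in $\Sigma\in\mathcal S_n$. For $u=(u_s)_{s\in B}$, the residual of pixel $s$ at $\theta_0+u_s/\sqrt m$ is its innovation sequence minus $x_s(u_s-h_{Z_s})/\sqrt m$. The residual covariance is therefore $\hat\Sigma_0+m^{-1}Q(u)$. Here $\hat\Sigma_0=\Sigma_B+o_P(1)$ does not depend on $u$, and $Q$ is a quadratic polynomial with $O_P(1)$ coefficients. Uniformly for bounded $u$,

$$-\frac m2\log\det\{\hat\Sigma_0+m^{-1}Q(u)\}=-\frac m2\log\det\hat\Sigma_0-\frac12\operatorname{tr}\{\Sigma_B^{-1}Q(u)\}+o_P(1).$$

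Up to a term free of $u$, the trace term is the exact log-likelihood of the tile with $\Sigma_B$ known. By Proposition 3, $\hat\pi_s(i)-\mathbb P(Z_s=i|Y_B)\to0$ in probability. As in Theorem 3(a), the risk is at most $\mathcal R_b(\Sigma,1)+1/b+o(1)$. Apply Proposition 4 with $\lambda'=1$. $\square$

Thus, knowing all the parameters and computing the posterior of the whole image is worth no more than an arbitrarily small fraction of the recording.

# 4 Example and Discussion

The gain over smoothing marginal allocations can be large. Take $g=2$, and assign independent fair labels to the cells of a uniformly shifted grid of side $\ell$. Let the innovations have unit variance, with correlation $1-\epsilon$ within cells and zero between cells. Take zero intercepts and initial values.

As $\epsilon\to0$, the marginal Bayes allocations become constant on each cell, so they supply only one noisy label per cell. No rule that uses only these allocations can then improve on the one-pixel error. That error tends to $\Phi(-\gamma/2)$, where $\Phi$ is the standard normal distribution function and $\gamma^2=(h_1-h_2)^T\Gamma(\theta_0)(h_1-h_2)$. In contrast, Theorem 3(a) holds uniformly in $\epsilon>0$, and $R(1)\to0$ as $\ell\to\infty$.

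The example also marks the limits of the theory. At $\epsilon=0$, each cell contains copies of a single series, so positive definiteness cannot be dropped. For nearly singular $\Sigma$, the transformation relies on small differences between series, and hence on (1) being accurate. Measurement error and lagged dependence between the innovations of different pixels are not covered. Intercepts and variances are treated as nuisance parameters and are not used to separate the classes.

For fixed $b$ and $m$, the cost of Stage 2 is linear in $n$, but the sum over labelings is exponential in $b^2$. The tuning constants were chosen for the proofs, and no numerical performance is claimed.

# 5 Conclusions

We have shown that $o(m)$ autoregressions with an arbitrary nonsingular innovation covariance can be converted into independent estimates of their individual coefficients, with vanishing loss. This separates the two roles of spatial dependence. The dependence of the labels can be learned and used, while that of the innovations need not be modeled.

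The resulting two-stage procedure selects the number of classes consistently and attains the minimax risk, outside a countable set of signal strengths. For well-conditioned covariances with decaying correlations, a second version matches the Bayes rule of the joint model, at the cost of an arbitrarily small fraction of the time points. We have not determined the minimax risk at the exceptional signal strengths.

# Appendices

## I. Proof of Proposition 1

The following lemma is Proposition 3.1 of Ledoux et al. (2015), combined with Jensen's inequality.

**Lemma 1.** *Let $F$ be a centered, square-integrable random vector in $\mathbb R^p$. Let $\Upsilon$ be a random matrix such that $\mathbb E\{F_af(F)\}=\sum_{a'}\mathbb E\{\Upsilon_{aa'}\partial_{a'}f(F)\}$ for all $a$ and all smooth test functions $f$. Then $F$ can be coupled with $N_0\sim\mathcal N(0,I_p)$ so that $\mathbb E|F-N_0|^2\le\mathbb E\|\Upsilon-I\|_F^2$.*

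By enlarging $C_0$, we may assume that $m$ is large and that $r/(\eta m)$ is small. The transformation is unchanged when $y$ and $x$ are multiplied by a common constant, so we take $\tau=1$. Omitted arguments are equal to $\beta$.

The impulse responses decay geometrically, uniformly on the support of $\chi$. Hence the $M_a(u)$ have bounded norm there, and $\operatorname{tr}(M_a^TM_{a'})=m\Gamma_{aa'}+O(1)$. Moreover, $\partial M_a/\partial u_{a'}=M_aM_{a'}$. Every product of the $M_a$ is strictly lower triangular and so has trace zero, while $I-P$ has rank $r$. It follows that

$$c,\ \nabla c,\ \nabla^2c=O(r/m)\ \text{ on }\mathbb R^p,\qquad D_j,\ \nabla D_j=O(r)\ \text{ near }\Theta. \tag{12}$$

*Step 1: moments.* The $a$th column of $x$ is $d_a+M_ae$, where the matrix $d=(d_1,\dots,d_p)$ is non-stochastic and may be arbitrarily large. Thus

$$\bar G=\mathbb EG=d^TPd+\big(\operatorname{tr}M_a^TPM_{a'}\big)_{aa'}\succeq d^TPd+(1-Cr/m)\,m\Gamma. \tag{13}$$

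Put $S=\bar G^{-1/2}$. Then $\|S\|\le C/\sqrt m$ and $\|PdS\|\le1$. The second bound makes the rest of the proof uniform in $d$.

Since $w(\beta)=Pe$, the vector $\xi=\Psi(\beta)$ has entries

$$\xi_a=d_a^TPe+e^TQ_ae,\qquad Q_a=\tfrac12(M_a^TP+PM_a)-c_aP.$$

The definition of $c_a$ gives $\operatorname{tr}Q_a=0$, so $\mathbb E\xi=0$. Direct multiplication gives

$$2\operatorname{tr}(Q_aQ_{a'})=\operatorname{tr}(M_a^TPM_{a'})+\operatorname{tr}(PM_aPM_{a'})-2qc_ac_{a'}.$$

Hence $\Omega=\operatorname{Cov}\xi=\bar G+D_2$. Define

$$W=1+|S\xi|+\sqrt m\,\|S(G-\bar G)S\|+m^{-1/2}\big||Pe|^2-q\big|.$$

The part of $S(G-\bar G)S$ that is linear in $e$ has $L^2$ norm at most $C\|PdS\|\|S\|$. The centered quadratic part has $L^2$ norm at most $C\sqrt m\|S\|^2$. So $\mathbb EW^2\le C$. All the entries involved are polynomials of degree at most two in $e$. By equivalence of moments for such polynomials, $\mathbb EW^8\le C$. The event $\mathcal A=\{W\le m^{1/8}\}$ therefore has probability at least $1-C/m$. Steps 2 and 3 take place on $\mathcal A$.

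*Step 2: the root.* We have $\bar G/2\preceq G\preceq2\bar G$. Put $|u|_G=|G^{1/2}u|$, and let $\tilde\beta=\beta+G^{-1}x^TPe$ be the least squares estimate. Since $x^TPe=\xi+|Pe|^2c$,

$$|\tilde\beta-\beta|_G\le C(W+r/\sqrt m)\le\sqrt m/10.$$

Consequently, $\min|w|^2=|Pe|^2-|\tilde\beta-\beta|_G^2$ lies in $[m/2,2m]$. The ellipsoid $\mathcal E=\{u:|u-\tilde\beta|_G^2\le\min|w|^2\}$ thus contains the $|\cdot|_G$-ball of radius $\sqrt m/2$ about $\beta$.

The Jacobian of (2) is

$$\nabla\Psi(u)=-G-|w(u)|^2\nabla c(u)+2c(u)w(u)^Tx.$$

On $\mathcal E$ we have $|G^{-1/2}x^Tw(u)|\le|w(u)|\le2\sqrt m$. Hence (12) gives

$$\|I+G^{-1/2}\nabla\Psi(u)G^{-1/2}\|\le Cr/m\le1/2.$$

The map $u\mapsto u+G^{-1}\Psi(u)$ is thus $1/2$-Lipschitz in $|\cdot|_G$ on $\mathcal E$. It maps the ball of radius $2|G^{-1/2}\xi|$ about $\beta$, which lies in $\mathcal E$, into itself. So $\Psi$ has exactly one root in $\mathcal E$, and $\delta=\hat\beta-\beta$ satisfies

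$$|\delta|_G\le CW,\qquad|\delta|\le CW/\sqrt m. \tag{14}$$

In particular, $\chi(\hat\beta)=1$.

*Step 3: expansion.* By (12) and (14),

$$|w(\hat\beta)|^2=|Pe|^2-2\delta^T(\xi+|Pe|^2c)+|\delta|_G^2=|Pe|^2-2q\,c^T\delta+O(W^2). \tag{15}$$

Also, $c(\hat\beta)=c+(\nabla c)\delta+O(W^2/m)$ and $D_1=q\nabla c-2qcc^T$. Multiplying,

$$|w(\hat\beta)|^2c(\hat\beta)=|Pe|^2c+D_1\delta+O(W^2).$$

The equation $\Psi(\hat\beta)=0$ becomes

$$(\bar G+D_1)\delta=\xi-(G-\bar G)\delta+O(W^2).$$

After multiplication by $S$, the last two terms are $O(W^2/\sqrt m)$. Since $\|SD_1S\|\le Cr/m$, we obtain

$$\big|\sqrt m\,\delta-\sqrt m(\bar G+D_1)^{-1}\xi\big|\le CW^2/\sqrt m. \tag{16}$$

The vector $\sqrt m(\bar G+D_1)^{-1}\xi$ has covariance $K_0=K(\bar G,\beta)$. By (12) and (13),

$$K_0\preceq(1+Cr/m)\Gamma^{-1}\preceq(1+\eta/2)\Gamma^{-1}.$$

Hence $\Delta=(1+\eta)\Gamma^{-1}-K_0$ satisfies $\Delta\succeq c_0\eta I$ for a constant $c_0>0$.

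Let $\hat G=qG/|w(\hat\beta)|^2$. By (12), (14) and (15), the matrices $S(\hat G-\bar G)S$ and $S\{D_j(\hat\beta)-D_j(\beta)\}S$ are $O(W^2/\sqrt m)$. Write

$$K(\hat G,\hat\beta)=mS\,A_1^{-1}A_2A_1^{-1}S,\qquad A_j=S\{\hat G+D_j(\hat\beta)\}S.$$

The $A_j$ are close to the identity, and $m\|S\|^2\le C$. As $\Gamma^{-1}$ is smooth, it follows that

$$\|\hat\Delta-\Delta\|\le CW^2/\sqrt m. \tag{17}$$

*Step 4: normal coupling.* The vector $F=\Omega^{-1/2}\xi$ has entries $f_a^Te+e^T\tilde Q_ae$, where $|f_a|\le1$, $\operatorname{tr}\tilde Q_a=0$ and $\|\tilde Q_a\|\le C/\sqrt m$. Gaussian integration by parts shows that Lemma 1 applies with

$$\Upsilon_{aa'}=(f_a+\tilde Q_ae)^T(f_{a'}+2\tilde Q_{a'}e).$$

We have $\mathbb E\Upsilon=\operatorname{Cov}F=I$. Each entry has variance at most $C/m$, because $|\tilde Q_af_{a'}|^2\le C/m$ and $\|\tilde Q_a\tilde Q_{a'}\|_F^2\le C/m$. We can therefore construct $N\sim\mathcal N(0,K_0)$, with $(e,N)$ independent of $\zeta$, such that

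$$\mathbb E\big|\sqrt m(\bar G+D_1)^{-1}\xi-N\big|^2\le C/m. \tag{18}$$

*Step 5: smoothing.* Given $(e,N)$, compare the law of $\sqrt m(X-\beta)$ with $\mathcal N(N,\Delta)$. On $\mathcal A$, their squared Hellinger distance is at most

$$C\eta^{-1}|\sqrt m\,\delta-N|^2+C\eta^{-2}\|\hat\Delta-\Delta\|^2. \tag{19}$$

Indeed, if $\|\hat\Delta-\Delta\|\le c_0\eta/2$, then the first law is $\mathcal N(\sqrt m\delta,\hat\Delta)$, and (19) follows from the formula for the Kullback–Leibler divergence between normal laws. Otherwise (19) exceeds $2$, for large $C$.

The mixture of $\mathcal N(N,\Delta)$ over $N$ is $\mathcal N(0,(1+\eta)\Gamma^{-1})$. The proposition follows from the joint convexity of $d_H^2$, from (16)–(19), and from $\mathbb P(\mathcal A^c)\le C/m$. $\square$

## II. Proof of Theorem 2

It suffices to treat an arbitrary sequence of admissible models, and we may pass to subsequences. Since $P$ removes constants, we take the intercepts to be zero. The Cholesky decomposition gives

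$$\varepsilon_{st}=\sum_{j<s}\gamma_{sj}\varepsilon_{jt}+\tau_se_{st}.$$

The vectors $e_t$ have identity covariance and, by (5), uniformly bounded fourth moments. Let $x_{st}\in\mathbb R^p$ be the lag vector of series $s$ at time $t$.

Any linear combination of the entries of $x_{1t},\dots,x_{kt}$ with variance one has the form $\sum_{l\ge1}\varphi_l^Te_{t-l}$, with $\sum_l|\varphi_l|^2=1$. For $l>kp$, the $\varphi_l$ satisfy the recursion with lag polynomial $\prod_s(1-\sum_a\beta_{sa}z^a)$. Compactness of $\Theta$ gives $|\varphi_l|\le C\varrho^l$, where $C$ and $\varrho<1$ do not depend on $\Sigma$. The sample means and second moments of such combinations, jointly with $e_t$, therefore converge uniformly at the rate $O_P(m^{-1/2})$.

Let $\tilde x_{st}$ be the residual of $x_{st}/\tau_s$ after population regression on the $x_{jt}$, $j<s$. Put $K_s=(\operatorname{Cov}\tilde x_{st})^{-1}$ and $z_{st}=K_s^{1/2}\tilde x_{st}$. The part of $x_{st}/\tau_s$ that is driven by the sequence $(e_{st})_t$ has covariance $\Gamma(\beta_s)$. It is uncorrelated with the remaining part and with all earlier series. Hence $K_s\preceq\Gamma(\beta_s)^{-1}$.

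The space $\mathcal U_s$ is spanned by the constant and the sequences $(e_{jt})_t$ and $(x_{jt})_t$, for $j<s$. Standardize these regressors to be orthonormal in the population, and append $z_{st}$. Their sample Gram matrix, divided by $m$, tends to the identity. Their inner products with $(e_{st})_t$ are $O_P(\sqrt m)$. The least squares estimate therefore satisfies

$$\sqrt m(\tilde\beta_s-\beta_s)=K_s^{1/2}m^{-1/2}\sum_tz_{st}e_{st}+o_P(1).$$

Also, $m\tau_s^2G^{-1}=K_s+o_P(1)$ and $\min|w|^2/(m\tau_s^2)\to1$ in probability.

Since $r$ is bounded, (12) gives $c=O(1/m)$ and $D_j=O(1)$. The contraction argument of Step 2 in Appendix I, started at $\tilde\beta_s$, gives a unique root $\hat\beta_s=\tilde\beta_s+O_P(1/m)$. It follows that

$$\hat\Delta_s=(1+\eta)\Gamma(\beta_s)^{-1}-K_s+o_P(1).$$

The vectors $(z_{st}e_{st})_{s\le k}$ are martingale differences with bounded fourth moments. Their conditional covariance is block diagonal, because $e_t$ has identity covariance and is independent of the past. Its time average tends to the identity, so the martingale central limit theorem applies.

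Along a subsequence on which the $\beta_s$ and $K_s$ converge, the vectors $\sqrt m(\hat\beta_s-\beta_s)$ thus converge jointly to independent $\mathcal N(0,K_s)$ vectors. The $\hat\Delta_s$ converge to positive definite limits. Given the data, the vectors $\sqrt m(X_s-\beta_s)$ are independent and normal with these means and covariances. A nondegenerate normal law is continuous in its parameters in total variation. The Skorokhod representation and bounded convergence complete the proof. $\square$

## III. Proof of Proposition 4

Put $l=\lfloor\lambda m\rfloor$ and $l'=\lfloor\lambda'm\rfloor$, and let $Y$ denote the first $l$ time points. Constants may depend on $\kappa$, $\lambda$, $\lambda'$, $\Theta$, $\theta_0$ and the $h_i$, but not on $b$, $n$ or $m$.

Let $\tilde\Sigma$ be the block diagonal matrix with blocks $\Sigma_B$, and let $\tilde\mu$ be the product of the laws of the $Z_B$. Define

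$$\epsilon_1=n^{-1/2}\|\Sigma-\tilde\Sigma\|_F,\qquad\epsilon_2=n^{-1}\mathrm{KL}(\mu_\Lambda\|\tilde\mu)=n^{-1}\Big\{\sum_BH(Z_B)-H(Z_\Lambda)\Big\},$$

where $H$ is entropy. Each row of $\Sigma$ has norm at most $\kappa$. Hence $\epsilon_1\le\kappa$, and $\epsilon_1^2\le\phi(\rho)+4\kappa^2\rho/b+o(1)$ for every $\rho$. The entropy per pixel of a stationary field converges along squares. So $\epsilon=\epsilon_1+\epsilon_2$ tends to zero as $n\to\infty$ and then $b\to\infty$, uniformly over $\mathcal S_n$.

*Step 1: the posterior is close to a product.* Let $p_z$ be the density of $Y$ given $Z_\Lambda=z$. Let $p_0$ be its density when every pixel has coefficients $\theta_0$. Define $\tilde p_z$ and $\tilde p_0$ likewise, with $\tilde\Sigma$ in place of $\Sigma$. Put

$$F_z=\log\frac{\tilde p_z}{\tilde p_0}-\log\frac{p_z}{p_0},\qquad f(z,y)=\tilde\mu(z)\,p_z(y)\,e^{F_z(y)}.$$

As a function of $z$, $f(z,y)$ is proportional to $\tilde\mu(z)\tilde p_z(y)$. Its normalized version $\Pi(z|y)$ is therefore the product of the true tile posteriors $\mathbb P(z_B|y_B)$.

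Under $p_z$, put $v_{st}=h_{z_s}^Tx_{st}/\sqrt m$ and $\Xi=\tilde\Sigma^{-1}-\Sigma^{-1}$. The residual vector at $\theta_0$ is $\varepsilon_t+v_t$, so

$$F_z=\sum_{t=1}^l\big(v_t^T\Xi\varepsilon_t+\tfrac12v_t^T\Xi v_t\big).$$

We have $\|\Xi\|\le C$ and $\|\Xi\|_F\le C\epsilon_1\sqrt n$. The array $v$ is obtained from the innovations by a linear map of norm at most $C/\sqrt m$. Thus $F_z=e^TAe$ for a standard normal $e\in\mathbb R^{nl}$ and a symmetric matrix $A$ with

$$\|A\|\le C/\sqrt m,\qquad\|A\|_F^2\le Cm^{-1}l\,\|\Xi\|_F^2\le C\epsilon_1^2n.$$

Since $v_t$ depends only on the past,

$$|\operatorname{tr}A|=|\mathbb E_zF_z|=\tfrac12\Big|\sum_t\operatorname{tr}(\Xi\operatorname{Cov}v_t)\Big|\le C\epsilon_1n.$$

For $\|A\|\le1/4$, we have $\log\mathbb E\exp(e^TAe)\le\operatorname{tr}A+2\|A\|_F^2$. These bounds hold for every $z$, so the total mass of $f$ is at most $\exp(C\epsilon_1n)$.

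Let $p(y)$ be the true density of $Y$ and put $f(y)=\sum_zf(z,y)$. Then

$$n\epsilon_2-\mathbb EF_Z=\mathbb E\log\frac{\mu_\Lambda(Z)p_Z(Y)}{f(Z,Y)}=\mathbb E\,\mathrm{KL}\big(\mathbb P(\cdot|Y)\,\|\,\Pi(\cdot|Y)\big)+\mathbb E\log\frac{p(Y)}{f(Y)}.$$

By Jensen's inequality, the last term is at least $-C\epsilon_1n$. Hence

$$\mathbb E\,\mathrm{KL}\big(\mathbb P(\cdot|Y)\,\|\,\Pi(\cdot|Y)\big)\le C\epsilon n. \tag{20}$$

*Step 2: side information.* Let $\nu_i=\mathcal N(h_i,2\Gamma(\theta_0)^{-1}/(\lambda'-\lambda))$. Given $(Z,Y)$, draw independent variables $T_s'\sim\nu_{Z_s}$. Order the pixels, and for $s$ in the tile $B$ put

$$\pi_s=\mathbb P(Z_s=\cdot\mid Y,\ T_j':j<s),\qquad\pi_s^B=\mathbb P(Z_s=\cdot\mid Y_B,\ T_j':j<s,\ j\in B).$$

Pass both posteriors in (20) through the channel from $Z$ to $T'$. Since $\Pi$ is a product over tiles, data processing and the chain rule give

$$\sum_s\mathbb E\,\mathrm{KL}\Big(\sum_i\pi_s(i)\nu_i\ \Big\|\ \sum_i\pi_s^B(i)\nu_i\Big)\le C\epsilon n.$$

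The measures $\nu_i$ are linearly independent. Pinsker's inequality therefore yields $n^{-1}\sum_s\mathbb E|\pi_s-\pi_s^B|^2\le C\epsilon$. As additional data cannot increase a Bayes error,

$$\operatorname{err}(Z_s|Y_B,T_B')\le1-\mathbb E\max_i\pi_s^B(i)\le\operatorname{err}(Z_s|Y)+\mathbb E|\pi_s-\pi_s^B|.$$

Averaging gives

$$\frac1n\sum_B\sum_{s\in B}\operatorname{err}(Z_s|Y_B,T_B')\le\mathcal R(\Sigma,\lambda)+C\sqrt\epsilon. \tag{21}$$

*Step 3: producing the side information.* Fix $b$ and a tile $B$. Given $(Z,Y)$, the time points $l+1,\dots,l'$ of this tile follow (1) with known initial values. Apply the decoupling transformation to them with $\eta=1$. By Theorem 1, the conditional law of $\sqrt m(X_B-\theta_0)$ is within $o(1)$ of $\bigotimes_{s\in B}\nu_{Z_s}$ in total variation, uniformly in $(Z,Y)$, $B$ and $\Sigma$.

Any rule based on $(Y_B,T_B')$ can thus be imitated, with error $o(1)$, from the first $l'$ time points of the tile. So $\mathcal R_b(\Sigma,\lambda')$ is at most the left side of (21) plus $o(1)$. Let $n,m\to\infty$ and then $b\to\infty$. $\square$
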